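# Identifiability of Nonlinear ICA with Auxiliary Variables by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear ICA becomes identifiable when the sources are conditionally independent given an observed auxiliary variable that changes their distributions enough. Hyvärinen, Sasaki and Turner proved this by showing that a contrastive estimator recovers the sources. Their argument differentiates an identity twice, solves linear systems for the derivatives of an inverse map, and patches the pointwise conclusions together by continuity. Here, we prove the same theorem in two short steps. A dimension count shows that each learned feature and its square are both sums of functions of single sources. A function with this property can depend on only one source. The proof needs no linear system, no Jacobian matrix and no patching. It also extends to show that the invertibility constraint on the features can be dropped, provided the features are smooth.

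## 1 INTRODUCTION

Nonlinear independent component analysis (ICA) asks when the latent variables behind a data set can be recovered from the data. The observation $\mathbf x\in\mathbb R^n$ is modelled as

$$\mathbf x=\mathbf f(\mathbf s),\tag{1}$$

where $\mathbf s=(s_1,\dots,s_n)$ collects the sources and $\mathbf f$ is an unknown smooth invertible map. The aim is to find the sources up to their order and an invertible transformation of each.

Independence of the sources does not determine them in this sense (Hyvärinen and Pajunen, 1999). Temporal structure can supply what is missing (Hyvärinen and Morioka, 2016, 2017). Hyvärinen, Sasaki and Turner (2019), hereafter HST, replaced time by an arbitrary observed variable $\mathbf u$. Their Theorem 1 says that logistic regression between true and shuffled pairs $(\mathbf x,\mathbf u)$ recovers the sources, under a nonparametric condition called the Assumption of Variability.

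Here, we give a simpler proof of that theorem, with the same hypotheses and the same conclusion. It rests on the equality of two numbers. To second order at any point, variability supplies $2n$ independent log-density ratios. To the same order, the classifier has only $2n$ functions from which to build them: its $n$ features and their squares. The features and their squares must therefore inherit the additive form of the log-densities.

## 2 BACKGROUND

We first recall how the theorem has been proved, and which earlier ideas we use.

HST rewrite the optimal classifier in the coordinates given by the learned features and take cross-derivatives. The use of cross-derivatives to express independence is older (Lin, 1997; Theis, 2004). Variability makes the resulting linear systems nonsingular, so the Jacobian of the map from features to sources has one non-zero entry in each row. A continuity argument then shows that these entries occupy the same positions everywhere.

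The later proofs known to us keep this linear system. Gresele et al. (2019) adapt it to multiple views, and Lyu and Fu (2022) restate it as the basis of a finite-sample analysis. Kong et al. (2022) use a compact form of it, recalled in Section 5.1. Yi et al. (2026) derive the system within a general framework and refer to HST for the remaining steps. The passage from a pointwise Jacobian pattern to a global conclusion has also been studied as a problem of its own (Lachapelle et al., 2023; Matthes et al., 2025).

A different argument is available in a parametric case. For exponential families, the true and fitted sufficient statistics are affinely related (HST, Theorem 3; Khemakhem et al., 2020). When both models are Gaussian, these statistics are the variables and their squares. Sorrenson et al. (2020) observed that any mixing would then create forbidden cross terms on squaring; see also Mikulasch and Zenke (2026). Our second step is a nonparametric form of this squaring argument. What we add is the dimension count that makes it applicable when neither model is Gaussian, or even exponential.

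## 3 CONTRASTIVE LEARNING WITH AUXILIARY VARIABLES

This section describes the model and estimator of HST. Throughout, *smooth* means twice continuously differentiable, and $\partial_i=\partial/\partial s_i$.

### 3.1 Generative model

The data follow (1), where $\mathbf f$ and its inverse are smooth. An auxiliary variable $\mathbf u$, discrete or continuous, is observed with $\mathbf x$. The sources are independent given $\mathbf u$:

$$\log p(\mathbf s\mid\mathbf u)=\sum_{i=1}^n q_i(s_i,\mathbf u),\qquad \mathbf s\in\mathbb R^n.\tag{2}$$

### 3.2 Estimator

Let $\mathbf u^*$ be a copy of $\mathbf u$ independent of $\mathbf x$. Logistic regression is trained to tell $(\mathbf x,\mathbf u)$ from $(\mathbf x,\mathbf u^*)$, with log-odds

$$r(\mathbf x,\mathbf u)=\sum_{j=1}^n\psi_j(h_j(\mathbf x),\mathbf u).\tag{3}$$

We write $\mathbf y=\mathbf h\circ\mathbf f$ for the features as functions of the sources. With infinite data, the loss is proportional to

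$$\mathbb E_{\mathbf u}\int\Big[p(\mathbf s\mid\mathbf u)\log(1+e^{-r})+p(\mathbf s)\log(1+e^{r})\Big]\,d\mathbf s,\qquad r=r(\mathbf f(\mathbf s),\mathbf u).$$

The integrand is strictly convex in $r$, and its derivative vanishes at $e^r=p(\mathbf s\mid\mathbf u)/p(\mathbf s)$. The unrestricted minimum is thus characterized by

$$\sum_j\psi_j(y_j(\mathbf s),\mathbf u)=\sum_i q_i(s_i,\mathbf u)-\log p(\mathbf s).\tag{4}$$

As in the proof of HST, training with infinite data and universal approximation means reaching this minimum, and (4) is read as an identity at every $(\mathbf s,\mathbf u)$. Supplementary Material C comments on null sets.

## 4 THEORETICAL ANALYSIS

We first define the property on which the proof turns. We then state the theorem of HST, followed by its extension.

### 4.1 Definition of additivity

**Definition 1.** A smooth function $F$ on $\mathbb R^n$ is *additive* if $\partial_i\partial_lF\equiv0$ for all $i\ne l$. Equivalently, each $\partial_iF$ is a function of $s_i$ alone.

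These are the smooth functions of the form $\sum_iF_i(s_i)$, such as the log-densities in (2). An additive function can still mix the sources, as $s_1+s_2$ does. Its square then reveals the mixing through the cross term $2s_1s_2$.

### 4.2 Theory for invertible features

The following is Theorem 1 of HST. Our proof is in Supplementary Material A.

**Theorem 1.** *Assume*

1. *The data are generated by (1) and (2).*
2. *Each $q_i(\cdot,\mathbf u)$ is smooth, for every $\mathbf u$.*
3. ***[Assumption of Variability]*** *For each $\mathbf a\in\mathbb R^n$ there are values $\mathbf u_0,\dots,\mathbf u_{2n}$, possibly depending on $\mathbf a$, such that the vectors $\mathbf w(\mathbf a,\mathbf u_k)-\mathbf w(\mathbf a,\mathbf u_0)$, $k=1,\dots,2n$, are linearly independent. Here, with primes denoting derivatives in the first argument,*
$$\mathbf w(\mathbf a,\mathbf u)=\big(q_1'(a_1,\mathbf u),\dots,q_n'(a_n,\mathbf u),\;q_1''(a_1,\mathbf u),\dots,q_n''(a_n,\mathbf u)\big).$$
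4. *The regression function (3) is trained with infinite data and universal approximation capability, so that (4) holds.*
5. *The map $\mathbf h$ is smooth and has a smooth inverse on its range.*

*Then there are a permutation $\pi$ and injective scalar functions $g_1,\dots,g_n$ such that*

$$h_j(\mathbf f(\mathbf s))=g_j(s_{\pi(j)})\qquad\text{for all }\mathbf s\in\mathbb R^n\text{ and all }j.\tag{5}$$

The proof explains the number $2n$ in Assumption 3. Up to constants, the additive polynomials of degree at most two form a space of dimension $2n$. The assumption says exactly that the second-order Taylor polynomials of the log-density ratios fill this space.

### 4.3 Theory without the invertibility constraint

HST expressed the hope that invertibility need not be imposed in practice. Later analyses of the estimator under variability retain it (Sasaki et al., 2020; Lyu and Fu, 2022). For time series, Hyvärinen and Morioka (2017) avoid it by assuming a strong form of temporal dependence.

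Our proof uses the inverse only to know that certain scalar functions are smooth, and injectivity only in its last sentence. This leads to the following extension, proved in Supplementary Material B. It is not needed for Theorem 1.

**Theorem 2.** *Assume 1–4 of Theorem 1, and assume that $\mathbf h$ is smooth. Then the conclusion of Theorem 1 holds. In particular, $\mathbf h$ is injective on the range of $\mathbf f$.*

Smoothness of the inverse does not follow: an optimal feature can be shifted and cubed, with $\psi_j$ undoing the change. The theorem does not cover non-smooth features, such as those computed by max-out networks.

## 5 CONNECTIONS TO EARLIER FORMULATIONS

### 5.1 Comparison with the cross-derivative proof

The shortest earlier argument that we know runs as follows. Put $\mathbf v=\mathbf y^{-1}$ and $\delta_{ki}=q_i(\cdot,\mathbf u_k)-q_i(\cdot,\mathbf u_0)$. The second-order chain rule gives, for $j\ne l$ and $k=1,\dots,2n$,

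$$\sum_i\left[\delta_{ki}''(v_i)\,\frac{\partial v_i}{\partial y_j}\frac{\partial v_i}{\partial y_l}+\delta_{ki}'(v_i)\,\frac{\partial^2v_i}{\partial y_j\,\partial y_l}\right]=0.\tag{6}$$

One solves this system for each pair $(j,l)$, uses nonsingularity of the Jacobian to obtain a permutation at each point, shows that the permutation is constant, and integrates.

Both proofs use second-order information, since the hypothesis is of second order. Both also use that a function with a vanishing partial derivative ignores that variable. They differ as follows.

| Task | Cross-derivative proof | Present proof |
|---|---|---|
| Choice of coordinates | Pass to the inverse map, defined on the range of $\mathbf h$ | Stay on the source space $\mathbb R^n$ |
| Use of variability | Derive and solve the systems (6) | Compare two dimensions |
| One source per feature | Examine the zero pattern of a nonsingular Jacobian | Differentiate a square |
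| The same source everywhere | Use continuity of the Jacobian and connectedness | No further step |

The last step disappears because the two factors in our product identity (A3) depend on different, freely varying coordinates. A single non-zero value of one factor forces the other to vanish everywhere. This also works across points where the Jacobian is singular, which Theorem 2 has to allow.

### 5.2 Terms not depending on the auxiliary variable

The proofs use only differences of (4) between values of $\mathbf u$. Both theorems therefore remain true if an arbitrary term $c(\mathbf x)$ is added to (3), as in Sasaki et al. (2020).

This term matters when the sources are marginally dependent. Without it, (4) and (5) make $\log p(\mathbf s)$ a sum of functions of single sources, so Assumption 4 implicitly requires marginal independence. With it, the minimum is always attained, by $\mathbf h=\mathbf f^{-1}$, $\psi_j=q_j$ and $c(\mathbf f(\mathbf s))=-\log p(\mathbf s)$.

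The same remark gives identifiability of the model itself. If a second model $(\tilde{\mathbf f},\tilde q_j)$ has the same conditional densities of $\mathbf x$, then $\mathbf y=\tilde{\mathbf f}^{-1}\circ\mathbf f$ and $\psi_j=\tilde q_j$ satisfy (4), with a log-Jacobian in place of $\log p(\mathbf s)$. That term cancels too, and (5) follows.

## 6 CONCLUSION

We proved the theorem of HST from two elementary observations. Variability forces the learned features and their squares to be additive, by a count of dimensions. An additive function with an additive square depends on at most one variable. The argument is global without any patching, and it extends to smooth features that are not assumed invertible.

---

# Supplementary Material

## A Proof of Theorem 1

**Step 1: every $y_j$ and $y_j^2$ is additive.** Fix $\mathbf a\in\mathbb R^n$, take $\mathbf u_0,\dots,\mathbf u_{2n}$ from Assumption 3, and put $\phi_{kj}=\psi_j(\cdot,\mathbf u_k)-\psi_j(\cdot,\mathbf u_0)$. Taking differences in (4) gives, for $k=1,\dots,2n$,

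$$L_k(\mathbf s):=\sum_i\big[q_i(s_i,\mathbf u_k)-q_i(s_i,\mathbf u_0)\big]=\sum_j\phi_{kj}(y_j(\mathbf s)).\tag{A1}$$

Each $\phi_{kj}$ is smooth near $y_j(\mathbf a)$: up to a constant, it is the smooth function $L_k\circ\mathbf y^{-1}$ with all arguments but the $j$th held fixed.

Let $[F]$ denote the second-order Taylor polynomial of $F$ at $\mathbf a$, without its constant term. Let $V$ be the $2n$-dimensional space with basis $s_i-a_i$ and $\tfrac12(s_i-a_i)^2$, $i=1,\dots,n$.

By the first sum in (A1), $[L_k]$ lies in $V$ and has coordinates $\mathbf w(\mathbf a,\mathbf u_k)-\mathbf w(\mathbf a,\mathbf u_0)$. So the $[L_k]$ span $V$. In the second sum, replace each $\phi_{kj}$ by its quadratic Taylor approximation at $y_j(\mathbf a)$. This changes the sum by $o(\|\mathbf s-\mathbf a\|^2)$ and leaves a linear combination of $1$, the $y_j$ and the $y_j^2$. Hence

$$V\subseteq\operatorname{span}\big\{[y_1],[y_1^2],\dots,[y_n],[y_n^2]\big\}.\tag{A2}$$

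The right side has dimension at most $2n$, so it equals $V$. Thus no $[y_j]$ or $[y_j^2]$ has a cross term. Since $\mathbf a$ was arbitrary, all $y_j$ and $y_j^2$ are additive.

**Step 2: every $y_j$ depends on one source.** Fix $j$. Additivity of $y_j$ means that $\partial_iy_j$ is a function $d_i(s_i)$ of $s_i$ alone. Additivity of $y_j^2$ then gives

$$0=\partial_i\partial_l(y_j^2)=2\,d_i(s_i)\,d_l(s_l)\qquad\text{for all }i\ne l\text{ and all }s_i,s_l\in\mathbb R.\tag{A3}$$

So at most one $d_i$ is not identically zero, and $y_j(\mathbf s)=g_j(s_{\pi(j)})$ for some index $\pi(j)$. The injective map $\mathbf y$ cannot ignore a coordinate, so $\pi$ is a permutation and each $g_j$ is injective. ∎

## B Proof of Theorem 2

Besides the inverse function theorem, we use the constant rank theorem: a $C^1$ map between open subsets of $\mathbb R^n$ whose Jacobian has constant rank $\rho$ takes the form $(t_1,\dots,t_n)\mapsto(t_1,\dots,t_\rho,0,\dots,0)$ in suitable local coordinates.

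First, $\mathbf y$ is locally injective. Fix $\mathbf a$ and form (A1), whose derivation did not use Assumption 5. The Jacobian of $\mathbf L=(L_1,\dots,L_{2n})$ at $\mathbf a$ consists of the first $n$ columns of the invertible matrix with rows $\mathbf w(\mathbf a,\mathbf u_k)-\mathbf w(\mathbf a,\mathbf u_0)$. It has rank $n$, so the inverse function theorem, applied to $n$ of the $L_k$, shows that $\mathbf L$ is injective near $\mathbf a$. By (A1), $\mathbf L$ is a function of $\mathbf y$. Hence $\mathbf y$ is also injective near $\mathbf a$.

Next, the Jacobian of $\mathbf y$ is nonsingular on a dense set. In any non-empty open set, choose a point where its rank $\rho$ is largest. The rank equals $\rho$ near that point, because a non-zero minor stays non-zero. The constant rank theorem and local injectivity force $\rho=n$.

At a point $\mathbf a$ of this dense set, $\mathbf y$ has a smooth local inverse. That is all Step 1 requires, so the cross-derivatives of $y_j$ and $y_j^2$ vanish at $\mathbf a$. By continuity they vanish everywhere, and (A3) gives $y_j(\mathbf s)=g_j(s_{\pi(j)})$ as before.

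Finally, local injectivity of $\mathbf y$ makes $\pi$ a permutation and each $g_j$ locally injective. If $g_j$ took the same value twice, it would have a local extremum in between. A continuous function cannot be injective near such a point, so each $g_j$ is injective. ∎

## C Additional discussion of Section 3.2

Minimizing the loss determines (4) only almost everywhere, whereas Assumption 3 refers to individual values of $\mathbf u$. We have followed HST in reading (4) pointwise.

No convention is needed when $\mathbf u$ ranges over the support of its distribution and the $q_i$ and $\psi_j$ are jointly continuous. For discrete $\mathbf u$, continuity in the first argument suffices. Indeed, the function

$$D(\mathbf s,\mathbf u)=\sum_iq_i(s_i,\mathbf u)-\sum_j\psi_j(y_j(\mathbf s),\mathbf u)$$

is then continuous and equals $\log p(\mathbf s)$ almost everywhere. So $D(\mathbf s,\mathbf u)=D(\mathbf s,\mathbf u')$ for almost every $(\mathbf s,\mathbf u,\mathbf u')$, and by continuity for all of them. This is (A1), the only consequence of (4) used in either proof.
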